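\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathcal{E}}
\newcommand{\hE}{\widehat{\mathcal{E}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Deep Communities Without the Cheeger Loss:\\ Near-Optimal Greedy Node Removal\\ and a Dimension-Free Eigengap Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deep community is a well-connected subgraph that becomes visible only when other nodes are removed. We introduce the cumulative Fiedler vector centrality (CFVC) and prove that greedy removal by CFVC competes with optimal batch removal on every graph. If deleting some $q=o(n)$ nodes leaves algebraic connectivity $\lambda$, then the greedy rule reaches $(1/2-o(1))\lambda$ within $2q$ removals and $(1-\eta-o(1))\lambda$ within $q/\eta$ removals. The rule also gives expander pruning that preserves the spectral gap itself, where arguments through conductance preserve only its square. We then show that a constant eigengap forces deep communities to exist. If the Laplacian eigenvalues satisfy $\lambda_{k+1}\ge C\lambda_k$ for an absolute constant $C$, then all but an $O(\lambda_k/\lambda_{k+1})$ fraction of the graph splits into exactly $k$ induced subgraphs, each with algebraic connectivity at least $\lambda_{k+1}/2$ and escape rate $O(\lambda_k)$. The constants do not depend on $k$, on the degrees or on the community sizes.
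\end{abstract}

\section{Introduction}

A community in a network should be well connected inside and weakly connected to the outside. The standard spectral measure of the first property is the algebraic connectivity \cite{Fiedler}, which controls the speed of random walks and consensus dynamics. It is a fragile measure: a few badly attached nodes make it nearly zero, however cohesive the other nodes are.

Chen and Hero \cite{ChenHero} called a community masked by such noise a \emph{deep community}. In the tradition of divisive methods \cite{GN}, they proposed to reveal it by repeatedly deleting the node that scores highest under a centrality computed from the Fiedler vector, and they compared this greedy strategy with the best batch of removals. Their comparison concerns a submodular surrogate built from one fixed Fiedler vector. It does not bound the connectivity of the subgraph that is revealed. Two questions remain. Can greedy removal reveal a community nearly as well connected as the best one? And what does the spectrum say about the number and quality of deep communities?

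The first question asks to maximize algebraic connectivity by node removal. Sequential and semidefinite heuristics have been proposed \cite{WM,MFM}, but we know of no constant-factor guarantee. The rigorous tools prune sparse cuts \cite{Bagchi,SW,LS,MPS} and preserve conductance. Converting to conductance and back by Cheeger's inequality turns a normalized spectral gap $\lambda$ into $\Omega(\lambda^2)$.

The second question is a form of the eigengap heuristic \cite{Luxburg}, which reads $\lambda_k\ll\lambda_{k+1}$ as evidence for $k$ clusters. For the normalized Laplacian there are always $k$ disjoint sets of conductance $O(\sqrt{\lambda_k\log(k+1)})$ \cite{Li}, and also $k$ disjoint sets of conductance $k^{O(1)}\lambda_k/\sqrt{\lambda_{k+1}}$ \cite{KLLOT}. Lee, Oveis Gharan and Trevisan \cite{LOT} obtain bounds free of $k$ for $(1-3\epsilon)k$ sets, provided $\lambda_{(1+\epsilon)k}\ge C_\epsilon\lambda_k\log^2k$. Buffers between the sets avoid the square root at a logarithmic cost \cite{MMSV}. These results concern outer connections only. Oveis Gharan and Trevisan \cite{OGT} also control the inside, and Sun, Zhang and Zhou \cite{SZZ} made their construction fast. Combined with the bounds above, it applies when $\lambda_{k+1}^2\ge C\lambda_k\log(k+1)$ or $\lambda_{k+1}^{3/2}\ge k^{O(1)}\lambda_k$. It gives inner conductance $\Omega(\lambda_{k+1})$, and hence spectral gap $\Omega(\lambda_{k+1}^2)$.

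This paper answers both questions without the Cheeger loss. We define a centrality that remembers earlier Fiedler vectors. It produces a single removal order that is near-optimal for every noise level below one half (Theorem \ref{thm:greedy}), and it maintains the spectral gap under edge deletions (Theorem \ref{thm:online}). With its help we prove that a constant ratio $\lambda_{k+1}/\lambda_k$ yields exactly $k$ deep communities, whose algebraic connectivity is at least $(1-o(1))\lambda_{k+1}$ as the ratio grows (Theorem \ref{thm:gap}). In this regime the factor $k^{O(1)}$ of \cite{KLLOT} disappears as well.

Several ingredients are borrowed. Charging nodes until a constraint becomes tight is the primal--dual method \cite{BYE}, and filtering by squared eigenvector scores is familiar from robust statistics \cite{DKK}. Kun \cite{Kun} used a gap of the Markov operator to replace a moderately sparse cut by a much sparser one, and so decomposed certain bounded-degree graph sequences into expanders up to edge edits. We use a quantitative form of his idea, together with minimum-cut improvement \cite{AL} and locally optimal sets as in \cite{OGT,Li}. The main new tool is a folding argument (Lemma \ref{lem:fold}), which merges Fiedler vectors of different subgraphs into one test function on the original graph.

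Sec.~\ref{sec:prelim} collects spectral facts and Sec.~\ref{sec:deep} describes the model. CFVC is defined and analyzed in Sec.~\ref{sec:cfvc}. Sec.~\ref{sec:gap} treats the eigengap, Sec.~\ref{sec:small} treats small communities, and Sec.~\ref{sec:con} concludes. Proofs are in the appendices. We write $|x|$ for the Euclidean norm, $\one_S$ for the indicator of a set, $\triangle$ for symmetric difference, and $x_+=\max(x,0)$. Eigenvector computations, minimum cuts and semidefinite programs are counted as exact steps.

\section{Algebraic Connectivity, Cuts, and Spectral Graph Theory}
\label{sec:prelim}

\subsection{The graph Laplacian and induced subgraphs}
A graph $G$ has a set $V$ of $n$ nodes, symmetric weights $w_{ij}\ge0$ and node masses $\mu_i>0$. Let $d_i=\sum_{j\ne i}w_{ij}$, $\Delta=\max_id_i/\mu_i$ and $\mu(U)=\sum_{i\in U}\mu_i$. The Laplacian
\[
(\mathbf Lf)_i=\mu_i^{-1}\sum_jw_{ij}(f_i-f_j)
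\]
is self-adjoint for $\langle f,g\rangle=\sum_i\mu_if_ig_i$, with eigenvalues $0=\lambda_1\le\dots\le\lambda_n\le2\Delta$. Unit masses give the combinatorial Laplacian used in \cite{ChenHero}. The choice $\mu_i=d_i$ gives the normalized one.

For nonempty $U\subseteq V$ and a scalar- or vector-valued $f$, put
\[
\E_U(f)=\sum_{\{i,j\}\subseteq U}w_{ij}|f_i-f_j|^2,\qquad \|f\|_U^2=\sum_{i\in U}\mu_i|f_i|^2,
\]
\[
\Var_U(f)=\min_c\|f-c\|_U^2=\|f\|_U^2-\frac{\big|\sum_{i\in U}\mu_if_i\big|^2}{\mu(U)} .
\]
The subscript is omitted when $U=V$. The square roots of these quantities are seminorms.

The algebraic connectivity $\lambda_2(U)$ of the induced subgraph $G[U]$ is the minimum of $\E_U(y)$ over real $y$ with $\|y\|_U=1$ and $\sum_{i\in U}\mu_iy_i=0$. A minimizer is a \emph{Fiedler vector}. For a single node we set $\lambda_2(U)=\infty$. Masses are inherited from $G$. In the normalized case, replacing them by the smaller induced degrees could only increase $\lambda_2(U)$. Summing over coordinates gives
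\begin{equation}\label{eq:poincare}
\E_U(f)\ge\lambda\Var_U(f)\qquad\text{whenever }\lambda_2(U)\ge\lambda .
\end{equation}

We need two elementary estimates. First, let $f:V\to[0,1]$ vanish outside $B$, let $Z$ map $B$ to a unit ball, and extend $fZ$ by zero. The difference $|f_iZ_i-f_jZ_j|$ is at most $|Z_i-Z_j|+|f_i-f_j|$ for $i,j\in B$, and at most $|f_i-f_j|$ otherwise. So for every $W\subseteq V$,
\begin{equation}\label{eq:product}
\sqrt{\E_W(fZ)}\le\sqrt{\E_B(Z)}+\sqrt{\E_W(f)} .
\end{equation}
Second, if $f_1,\dots,f_k$ have disjoint supports, then each edge meets at most two of the supports. Hence
\begin{equation}\label{eq:disjoint}
\E\Big(\sum_cx_cf_c\Big)\le2\sum_cx_c^2\,\E(f_c).
\end{equation}

\subsection{Cheeger's inequality}
Let $\partial(T)=\E(\one_T)$ be the weight of the edges leaving $T$, and let $\phi(T)=\partial(T)/\mu(T)$ be its conductance. When $\Delta\le1$, sweeping over level sets gives the following standard facts \cite{Chung,LOT}.
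\begin{itemize}
\item[(C1)] The support of any real $g\ne0$ contains a nonempty $T$ with $\phi(T)\le\sqrt{2\E(g)}/\|g\|$.
\item[(C2)] If $n\ge2$, there is a $T$ with $0<\mu(T)\le\mu(V)/2$ and $\phi(T)\le\sqrt{2\lambda_2}$.
\end{itemize}

\section{Deep Community Under Arbitrary Noise}
\label{sec:deep}
In \cite{ChenHero} the observed graph is a sum of communities and Bernoulli noise. We make no distributional assumption. A \emph{deep community of strength $\lambda>0$} is a set $S$ with $\lambda_2(S)\ge\lambda$. The other nodes, and all edges touching them, may be chosen by an adversary. For unit masses, the value of optimal batch removal is
\[
\lambda^*(q)=\max\{\lambda_2(S):|V\setminus S|\le q\}.
\]

The separation of a community $U$ from its surroundings is measured by its conductance, or spectrally by its \emph{escape rate}
\[
\xi(U)=\min\{\E(g)/\|g\|^2:\ g\ne0,\ g=0\text{ outside }U\}.
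\]
This is the exponential rate at which the continuous-time random walk leaves $U$. Thus $\xi(U)\ll\lambda_2(U)$ says that the relaxation time inside $U$ is much shorter than the escape time.

\section{The Proposed Centrality: Cumulative Fiedler Vector Centrality (CFVC)}
\label{sec:cfvc}

\subsection{Definition}
Every node carries a charge $s_i\in[0,1]$, initially zero. With $y$ a Fiedler vector of the current subgraph, define
\[
\text{CFVC}(i)=\frac{y_i^2}{1-s_i}.
\]
This is read as $0$ if $y_i=0$, and as $\infty$ if $y_i\ne0$ and $s_i=1$. Algorithm \ref{alg} raises each charge at rate $y_i^2$ until one of them reaches $1$, and removes that node. The target $\nu$ affects only the stopping time, not the removal order. The algorithm always stops, at the latest when one node remains.

\begin{algorithm}
\caption{Deep community detection by greedy CFVC}
\label{alg}
\begin{algorithmic}
\State \textbf{Input:} graph $G$, target $\nu>0$
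\State \textbf{Output:} a set $U$ with $\lambda_2(U)\ge\nu$
\State $U\gets V$ and $s_i\gets0$ for all $i$
\While{$\lambda_2(U)<\nu$}
\State Compute a Fiedler vector $y$ of $G[U]$
\State Let $i^*\in U$ maximize CFVC, and let $t=(1-s_{i^*})/y_{i^*}^2$
\State $s_i\gets s_i+ty_i^2$ for all $i\in U$
\State $U\gets U\setminus\{i^*\}$
\EndWhile
\end{algorithmic}
\end{algorithm}

\subsection{Folding successive Fiedler vectors}
Removing a node of the community weakens the community, and this could trigger a cascade of further removals. The next lemmas rule out such a cascade.

Regard the charges as increasing continuously during each stage. Fix a moment in stage $m$. Let $U_l$, $y^{(l)}$ and $t_l$ be the set, Fiedler vector and step length of stage $l\le m$, with $t_m$ counted up to that moment. Extend $y^{(l)}$ by zero outside $U_l$, and put
\[
Y_i=\big(\sqrt{t_1}\,y^{(1)}_i,\dots,\sqrt{t_m}\,y^{(m)}_i\big)\in\mathbb R^m .
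\]
Then $|Y_i|^2=s_i\le1$ and $\sum_i\mu_iY_i=0$. Removed nodes lie on the unit sphere. The \emph{total charge} $\sum_i\mu_is_i=\sum_lt_l$ is therefore at least the removed mass.

The energy of $Y$ can be large, because the neighbors of a removed node keep moving in new directions. However, they only move closer to the sphere. This suggests collapsing the sphere to a point. Call a map from the unit ball of $\mathbb R^m$ to a Euclidean space a \emph{fold} if it is $1$-Lipschitz and constant on the unit sphere.

\begin{lemma}\label{lem:fold}
If the total charge lies in $(0,r]$, then every fold $\Psi$ satisfies
\[
\E(\Psi\circ Y)\le\sum_lt_l\lambda_2(U_l)<\nu r .
\]
\end{lemma}
\begin{proof} See Appendix \ref{app:fold}. \end{proof}

Any $1$-Lipschitz curve $\gamma=(\rho,z):[0,1]\to\mathbb R^2$ with $\rho(0)=\rho(1)=0$ defines a fold by
\begin{equation}\label{eq:radial}
\Psi(au)=(\rho(a)u,\,z(a)),\qquad a\in[0,1],\ |u|=1 .
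\end{equation}
Indeed $|\rho(a)|\le a$, so
\[
|\Psi(au)-\Psi(a'u')|^2=|\gamma(a)-\gamma(a')|^2+\rho(a)\rho(a')|u-u'|^2\le(a-a')^2+aa'|u-u'|^2=|au-a'u'|^2 .
\]
In particular $x\mapsto|x|$ and $x\mapsto(1-|x|)x$ are folds. A slowly turning spiral gives a fold that loses almost nothing.

\begin{lemma}\label{lem:spiral}
Suppose the total charge lies in $(0,r]$. Let $\ell>0$ and $\sigma=\pi/(\ell+2)$. There is a vector-valued $Z$ on $V$ with
\begin{equation}\label{eq:spiral}
|Z_i|^2=s_i,\qquad\E(Z)<(1+\sigma^2)\nu r,\qquad\Big|\sum_i\mu_iZ_i\Big|\le\sigma e^{\ell/2}r .
\end{equation}
In particular, suppose that $\nu=(1-\eta)\lambda$ with $0<\eta\le1/2$, and that the total charge equals $r\le e^{-2\pi/\sqrt\eta}\mu(V)$. Then $Z$ can be chosen with
\begin{equation}\label{eq:witness}
|Z_i|\le1,\qquad\Var(Z)\ge(1-\eta/4)r,\qquad\E(Z)<(1-3\eta/4)\lambda r .
\end{equation}
\end{lemma}
\begin{proof} See Appendix \ref{app:spiral}. \end{proof}

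As a consequence, Algorithm \ref{alg} turns a weak Poincar\'e inequality, of the kind studied in \cite{RW}, into a true spectral gap on a large induced subgraph.

\begin{lemma}\label{lem:weak}
Let $\lambda,b>0$ and $0<\eta\le1/2$. Suppose every map $Z$ from $V$ to a Euclidean unit ball satisfies
\[
\sqrt{\Var(Z)}\le\sqrt{\E(Z)/\lambda}+\sqrt b .
\]
If $r=16b/\eta^2$ is at most $e^{-2\pi/\sqrt\eta}\mu(V)$, then Algorithm \ref{alg} with $\nu=(1-\eta)\lambda$ stops with total charge less than $r$.
\end{lemma}
\begin{proof} See Appendix \ref{app:spiral}. \end{proof}

\subsection{Greedy removals versus batch removals}

\begin{thm}\label{thm:greedy}
Let $S$ be a deep community of strength $\lambda$ with $\mu(V\setminus S)\le q$, where $q>0$. Let $U$ be the output of Algorithm \ref{alg} with target $\nu$.
\begin{itemize}
\item[(a)] If $\alpha=q/\mu(S)<1$ and $\nu\le\frac18(1-\alpha)(1-\sqrt\alpha)^2\lambda$, then $\mu(S\setminus U)<q$.
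\item[(b)] If $p>0$, $p+q<\mu(S)$ and
\[
\nu\le\left(\frac p{p+q}-\frac{37}{\ln^2\big(\mu(S)/(p+q)\big)}\right)\lambda ,
\]
then $\mu(S\setminus U)<p$.
\end{itemize}
\end{thm}
\begin{proof} See Appendix \ref{app:greedy}. \end{proof}

Consider unit masses. By (a), the greedy order reaches $\Omega(\lambda^*(q))$ within $2q$ removals whenever $q/n$ is bounded away from $1/2$ from below. The threshold $1/2$ cannot be raised: if $G$ consists of two equal disjoint cliques, a connected output misses one of them entirely. By (b), for $q\le r=o(n)$ the greedy order reaches
\[
\big(1-q/r-o(1)\big)\,\lambda^*(q)
\]
within $r$ removals. One removal order achieves this for all $q$ and $r$ simultaneously, at the cost of one eigenvector per removed node.

\subsection{Maintaining a community under edge removals}
Now suppose an adversary deletes edges, or lowers their weights, one at a time. After each change we resume the loop of Algorithm \ref{alg}, keeping the current set and charges.

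\begin{thm}\label{thm:online}
Let the initial graph have $\lambda_2\ge\lambda>0$, let $0<\eta\le1/2$, and take $\nu=(1-\eta)\lambda$. Suppose the total weight $h$ deleted so far satisfies $8h/(\eta\lambda)\le e^{-2\pi/\sqrt\eta}\mu(V)$. Then in the current graph
\[
\lambda_2(U)\ge(1-\eta)\lambda\qquad\text{and}\qquad\mu(V\setminus U)\le\frac{8h}{\eta\lambda}.
\]
\end{thm}
\begin{proof} See Appendix \ref{app:online}. \end{proof}

The bound on the removed mass is optimal up to a constant. Take two nodes of masses $\mu_1\ll\mu_2$ joined with weight $w$, so that $\lambda=\lambda_2\ge w/\mu_1$. Lowering the weight by $h=2\eta w$ forces the removal of a node, and $\mu_1\ge h/(2\eta\lambda)$. The pruning algorithms of \cite{SW,MPS} have far smaller update time, but their conductance guarantees imply a normalized gap of at best $\Omega(\lambda^2)$.

\section{Deep Community Detection from an Eigengap}
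\label{sec:gap}
The nullity of the Laplacian counts connected components, and \cite[Theorem 1]{ChenHero} uses this to bound the number of deep communities after the removals. The next theorem finds them from the spectrum before any removal. It does not assume that communities exist.

\begin{thm}\label{thm:gap}
There is an absolute constant $C$ with the following property. Let $1\le k<n$, $\lambda_{k+1}>0$ and $0<\eta\le1/2$, and suppose that
\[
\delta:=\lambda_k/\lambda_{k+1}\le e^{-C/\sqrt\eta}.
\]
Then in polynomially many steps one can find disjoint sets $S_1,\dots,S_k$ and nonempty subsets $U_c\subseteq S_c$ such that for every $c$:
\begin{itemize}
\item[(i)] $\lambda_2(U_c)\ge(1-\eta)\lambda_{k+1}$;
\item[(ii)] $\xi(U_c)\le C\lambda_k/\eta^2$;
\item[(iii)] $\phi(S_c)\le C\lambda_k\sqrt{\Delta/\lambda_{k+1}}$;
\item[(iv)] $\mu(S_c\setminus U_c)\le C\delta\mu(S_c)/\eta^2$, and $\mu\big(V\setminus(U_1\cup\dots\cup U_k)\big)\le C\delta\mu(V)/\eta^2$.
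\end{itemize}
\end{thm}
\begin{proof} See Appendix \ref{app:gap}. \end{proof}

For $\eta=1/2$ the hypothesis is that $\lambda_{k+1}/\lambda_k$ exceeds an absolute constant. In the normalized case $\Delta=1$. Once the leftover nodes and the edges between different $U_c$ are deleted, the $U_c$ are the connected components. They are thus deep communities in the original sense of \cite{ChenHero}.

The theorem has a converse. Let $U_1,\dots,U_k$ be any disjoint nonempty sets. By \eqref{eq:disjoint}, the $k$-th eigenvalue is at most $2\max_c\xi(U_c)$, both in $G$ and in the subgraph induced on their union. By \eqref{eq:poincare}, that subgraph has at most $k$ eigenvalues below $\min_c\lambda_2(U_c)$. So (ii) is optimal up to a constant for fixed $\eta$. Moreover, up to the removal of a small mass, a large eigenvalue ratio at $k$ is equivalent to having $k$ communities that all relax much faster than any of them is escaped.

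Node removal is essential for a bound free of $k$, as \cite{OGT} showed for conductance. Join a hub of mass $\beta\le1$ to each of $k$ nodes of mass $1$ with weight $\beta/k$. For $k\ge2$ we have $\lambda_k=\beta/k$ and $\lambda_{k+1}=1+\beta/k$, so $\delta$ can be arbitrarily small. Yet every partition of all the nodes into $k$ parts has a part with algebraic connectivity at most $2/k$.

\section{Deep Community Detection for Small Communities}
\label{sec:small}
Theorem \ref{thm:greedy} needs the community to hold most of the mass, and Theorem \ref{thm:gap} needs a gap in the whole spectrum. Neither is needed if the community has a sparse boundary. It is known that semidefinite programs can approximately locate a planted expander \cite{AKKSTV,MMV}. Algorithm \ref{alg} turns such an approximation into a subgraph of nearly full strength.

\begin{thm}\label{thm:small}
There is an absolute constant $C$ with the following property. Given any graph with unit masses, one can compute in polynomially many steps a list of at most $n^3$ sets for which the following holds. Let $0<\eta\le1/2$ and $0<\delta\le e^{-C/\sqrt\eta}$. For every deep community $S$ of strength $\lambda$ with $\phi(S)\le\delta\lambda$, the list contains a set $U$ with
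\[
\lambda_2(U)\ge(1-\eta)\lambda\qquad\text{and}\qquad|U\triangle S|\le C\delta|S|/\eta^2 .
\]
\end{thm}
\begin{proof} See Appendix \ref{app:small}. \end{proof}

\section{Conclusion}
\label{sec:con}
Greedy node removal by Fiedler vectors is near-optimal once the centrality accumulates over the stages. The guarantee concerns the actual algebraic connectivity of the revealed subgraph and holds under arbitrary noise. It leads to spectral pruning without the Cheeger loss, and to a proof of the eigengap heuristic under a constant eigenvalue ratio.

The results are theoretical, and we report no experiments. The constant in Theorem \ref{thm:gap} is large, and the smallest ratio that forces $k$ communities is unknown. We also do not know whether the term $1/\ln^2$ in Theorem \ref{thm:greedy}(b) is necessary, or whether the same guarantees can be reached in nearly linear time.

\appendices

\section{Proof of Lemma \ref{lem:fold}}
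\label{app:fold}
Fix a pair $\{i,j\}$, and let $b\le m$ be the last stage with $i,j\in U_b$. We claim that
\begin{equation}\label{eq:pair}
|\Psi(Y_i)-\Psi(Y_j)|^2\le\sum_{l\le b}t_l\big(y_i^{(l)}-y_j^{(l)}\big)^2 .
\end{equation}
If $b=m$, this is the Lipschitz property. Otherwise one of the two nodes, say $i$, was removed at the end of stage $b$. Then $|Y_i|=1$, and the coordinates of $Y_i$ after the $b$-th vanish. Let $Y_j'$ be $Y_j$ with those coordinates set to zero. The point $Y_j$ is at distance $1-|Y_j|$ from the unit sphere, on which $\Psi$ equals $\Psi(Y_i)$. Hence
\[
|\Psi(Y_i)-\Psi(Y_j)|\le1-|Y_j|\le1-|Y_j'|\le|Y_i-Y_j'|,
\]
which is \eqref{eq:pair}. Multiplying by $w_{ij}$ and summing over pairs gives
\[
\E(\Psi\circ Y)\le\sum_lt_l\E_{U_l}(y^{(l)})=\sum_lt_l\lambda_2(U_l).
\]
Finally, $\lambda_2(U_l)<\nu$ for every $l$, and $0<\sum_lt_l\le r$.

\section{Proofs of Lemmas \ref{lem:spiral} and \ref{lem:weak}}
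\label{app:spiral}
Let $\kappa=(1+\sigma^2)^{-1/2}$, and define
\[
\theta(a)=\sigma\,(1+\ell/2+\ln a)_+,\qquad\gamma(a)=\kappa a\,(\cos\theta(a),\sin\theta(a)),
\]
with $\theta(0)=0$. Then $\gamma(0)=0$ and $\theta(1)=\pi/2$. Also $|\gamma'|^2=\kappa^2(1+a^2\theta'^2)\le1$ wherever the derivative exists. So \eqref{eq:radial} defines a fold $\Psi$. Put $Z=\kappa^{-1}\Psi\circ Y$. Then $|Z_i|=|Y_i|$, and Lemma \ref{lem:fold} gives the energy bound in \eqref{eq:spiral}.

Since $1+\ln x\le x$, we have $\theta(a)\le\sigma e^{\ell/2}a$. Therefore
\[
|Z_i-(Y_i,0)|\le|Y_i|\,\theta(|Y_i|)\le\sigma e^{\ell/2}s_i .
\]
Summing with weights $\mu_i$ and using $\sum_i\mu_iY_i=0$ completes the proof of \eqref{eq:spiral}.

For \eqref{eq:witness}, take $\ell=2\pi/\sqrt\eta$, so that $\sigma^2\le\eta/4$. Then
\[
\Var(Z)\ge r-\sigma^2e^\ell r^2/\mu(V)\ge(1-\eta/4)r ,
\]
and $(1+\eta/4)(1-\eta)\le1-3\eta/4$. This proves Lemma \ref{lem:spiral}.

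For Lemma \ref{lem:weak}, suppose the total charge reaches $r$. Apply the hypothesis to the map in \eqref{eq:witness} and divide by $\sqrt r$. This gives
\[
\sqrt{1-\eta/4}-\sqrt{1-3\eta/4}\le\eta/4 .
\]
The left side equals $\eta/2$ divided by the sum of the two roots, and that sum is less than $2$. This is a contradiction.

\section{Proof of Theorem \ref{thm:greedy}}
\label{app:greedy}
The charge on the community, $\|Y\|_S^2=\sum_{i\in S}\mu_is_i$, grows continuously from zero and is at least the mass removed from $S$. It suffices to show that it never reaches $q$ in case (a), or $p$ in case (b).

\emph{(a)} Suppose $\|Y\|_S^2=q$ at some moment. The total charge is then at most $2q$. Let $a_i=|Y_i|$, and let $\bar a$ be the $\mu$-weighted mean of $a$ on $S$. By Cauchy--Schwarz, $\bar a\le\sqrt\alpha$. Lemma \ref{lem:fold} and \eqref{eq:poincare} give
\[
\Var_S(a)<2\nu q/\lambda,\qquad\Var_S\big((1-a)Y\big)<2\nu q/\lambda .
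\]
Now $(1-\bar a)Y=(1-a)Y+(a-\bar a)Y$, and $\|(a-\bar a)Y\|_S^2\le\Var_S(a)$. The triangle inequality yields
\[
(1-\sqrt\alpha)^2\Var_S(Y)<8\nu q/\lambda .
\]
On the other hand, $|\sum_{i\in S}\mu_iY_i|=|\sum_{i\notin S}\mu_iY_i|\le q$. So $\Var_S(Y)\ge q-q^2/\mu(S)=(1-\alpha)q$. The two bounds contradict the assumption on $\nu$.

\emph{(b)} Suppose $\|Y\|_S^2=p$ at some moment. The total charge is at most $r=p+q$. Take $Z$ from \eqref{eq:spiral} with $\ell=\ln(\mu(S)/r)$. Then $\|Z\|_S^2=p$. Using $\sigma\le\pi/\ell$ and $e^{-\ell/2}\le2/\ell$, we also have
\[
\frac{\big|\sum_{i\in S}\mu_iZ_i\big|^2}{\mu(S)}\le\frac{(\sigma e^{\ell/2}r+q)^2}{e^\ell r}\le(\sigma+e^{-\ell/2})^2r\le\frac{(\pi+2)^2}{\ell^2}\,r .
\]
By \eqref{eq:poincare} and $\nu\le\lambda$,
\[
\lambda\Big(p-\frac{(\pi+2)^2}{\ell^2}r\Big)\le\E_S(Z)<\nu r+\frac{\pi^2}{\ell^2}\lambda r .
\]
Since $\pi^2+(\pi+2)^2<37$, this contradicts the assumption on $\nu$.

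\section{Proof of Theorem \ref{thm:online}}
\label{app:online}
The bound on $\lambda_2(U)$ is the stopping rule. If $h=0$, no node is removed. Otherwise, suppose the total charge reached $r=8h/(\eta\lambda)$ at some moment. Let $\E'$ be the energy for the weights at that moment, and $\E$ the energy for the initial weights.

Inequality \eqref{eq:pair} does not involve the weights, and the weights of $\E'$ are at most those used in any earlier stage. Hence Lemmas \ref{lem:fold} and \ref{lem:spiral} hold for $\E'$. Take $Z$ from \eqref{eq:witness}. Since $|Z_i-Z_j|\le2$,
\[
(1-\eta/4)\lambda r\le\lambda\Var(Z)\le\E(Z)\le\E'(Z)+4h<(1-3\eta/4)\lambda r+4h .
\]
This gives $r<8h/(\eta\lambda)$, a contradiction.

\section{Proof of Theorem \ref{thm:gap}}
\label{app:gap}
If $\delta=0$, take the $k$ connected components. Otherwise scale the weights so that $\lambda_{k+1}=1$ and $\lambda_k=\delta$. The statement is invariant under this scaling, and now $\Delta\ge1/2$. By enlarging $C$ we may assume $\delta\le10^{-10}$. Put $\epsilon=3000\,\delta$.

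Steps 1--4 find $k$ sparse sets in a smoothed graph. The difficulty is to stop errors from accumulating as the sets are added one by one. It is met by a repair operation that restores the quality of all the sets at once. Steps 5--7 return to $G$ and apply Algorithm \ref{alg}.

\subsection*{Step 1: Rounding a near-indicator}
This step is a variant of an argument in \cite{KLLOT}, and it applies to any graph. Let $A$ be a set, $u$ a real function, and $e=\|u-\one_A\|^2$. Then for some $\tau\in(1/2,2/3)$, the set $X=\{u>\tau\}$ satisfies
\begin{equation}\label{eq:sweep}
\mu(X\triangle A)\le9e,\qquad\partial(X)\le18\sqrt{\Delta e\,\E(u)}+9\E(u).
\end{equation}
To see this, call $i$ bad if $|u_i-\one_A(i)|\ge1/3$. The bad nodes have mass at most $9e$ and include $X\triangle A$. For uniformly random $\tau$, an edge $\{i,j\}$ is cut with probability at most $6|u_i-u_j|$. Edges with a bad endpoint have total weight at most $9\Delta e$. By Cauchy--Schwarz, they contribute at most $18\sqrt{\Delta e\,\E(u)}$ to the expected cut. Any other cut edge has $|u_i-u_j|>1/3$, so these edges weigh at most $9\E(u)$.

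\subsection*{Step 2: The smoothed graph}
The operator $\mathbf Q=(\mathbf I+\mathbf L)^{-1}=\int_0^\infty e^{-t}e^{-t\mathbf L}\,dt$ is self-adjoint, has nonnegative entries and fixes constants. Let $\widehat G$ have masses $\mu_i$ and weights $\widehat w_{ij}=\mu_i\mathbf Q_{ij}$. Its degrees are at most its masses. Its Laplacian is $\mathbf I-\mathbf Q$, with eigenvalues $\lambda_j/(1+\lambda_j)$.

Write $\hE$ for its energy and $D(A)=\hE(\one_A)$ for its cut function. Let $\mathbf\Pi$ be the orthogonal projection onto the first $k$ eigenvectors of $\mathbf L$. For every $f$,
\begin{equation}\label{eq:spec}
\hE(f)\le\|f\|^2,\qquad\hE(\mathbf\Pi f)\le\delta\|f\|^2,\qquad\|f-\mathbf\Pi f\|^2\le\min\{2\hE(f),\,\E(f)\}.
\end{equation}

\subsection*{Step 3: Stable sets and simultaneous repair}
Call $A$ \emph{$\theta$-stable} if $D(A)\le D(X)+\theta\mu(X\triangle A)$ for all $X\subseteq V$. We claim that
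\begin{equation}\label{eq:stable}
A\text{ is $\theta$-stable with }\theta\le1/36\quad\Longrightarrow\quad D(A)\le\epsilon\mu(A).
\end{equation}
Apply \eqref{eq:sweep} in $\widehat G$ to $u=\mathbf\Pi\one_A$. By \eqref{eq:spec}, $e\le2D(A)$ and $\hE(u)\le\delta\mu(A)$. Stability and the AM--GM inequality give
\[
D(A)\le18\sqrt{2D(A)\delta\mu(A)}+9\delta\mu(A)+\tfrac12D(A)\le\tfrac34D(A)+657\,\delta\mu(A).
\]
This proves \eqref{eq:stable}.

Now let $A_1,\dots,A_m$ be disjoint sets with $D(A_c)<\theta\mu(A_c)$. Their \emph{$\theta$-repair} is the family $X_1,\dots,X_m$, where $X_c$ is an inclusion-minimal minimizer of
\[
F_c(X)=D(X)+\theta\mu(X\triangle A_c).
\]
Each $X_c$ is found by one minimum cut computation. The repaired sets have three properties.
\begin{itemize}
\item They are nonempty, because $F_c(A_c)<F_c(\varnothing)$.
\item They are $\theta$-stable, by minimality of $F_c(X_c)$ and the triangle inequality for $\mu(\cdot\triangle\cdot)$.
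\item They are pairwise disjoint.
\end{itemize}
For the last property, take $b\ne c$. Every cut function satisfies
\[
D(X_b\setminus X_c)+D(X_c\setminus X_b)\le D(X_b)+D(X_c).
\]
A node of $X_b\cap X_c$ lies in at most one of $A_b$ and $A_c$. Deleting it from both $X_b$ and $X_c$ therefore does not increase the sum of the two penalty terms. Hence
\[
F_b(X_b\setminus X_c)+F_c(X_c\setminus X_b)\le F_b(X_b)+F_c(X_c).
\]
So $X_b\setminus X_c$ also minimizes $F_b$, and inclusion-minimality forces $X_b\cap X_c=\varnothing$.

\subsection*{Step 4: Obtaining exactly $k$ sets}
We construct $m$ disjoint nonempty $(1/72)$-stable sets for $m=1,\dots,k$, starting with $A_1=V$. Suppose $A_1,\dots,A_m$ are given with $m<k$, and let $W$ be their union. Choose a unit vector $g$ in the range of $\mathbf\Pi$ that is orthogonal to every $\one_{A_c}$. Then $\hE(g)\le\delta$ and $\|g\|_W^2=\sum_c\Var_{A_c}(g)$.

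\emph{Case 1: $\|g\|_W^2\ge\sqrt\delta$.} Some $A=A_c$ has $\Var_A(g)>0$ and $\hE_A(g)\le\sqrt\delta\Var_A(g)$. By (C2) in $\widehat G[A]$, the set $A$ splits into nonempty parts $T,T'$ joined by total weight
\[
\widehat w(T,T')\le\sqrt2\,\delta^{1/4}\min\{\mu(T),\mu(T')\}.
\]
We have $D(T)+D(T')=D(A)+2\widehat w(T,T')$. Stability gives $D(A)\le D(T')+\mu(T)/72$. Therefore
\[
D(T)\le\big(1/72+2\sqrt2\,\delta^{1/4}\big)\mu(T)<\mu(T)/36 ,
\]
and the same holds for $T'$. Replace $A$ by $T$ and $T'$.

\emph{Case 2: $\|g\|_W^2<\sqrt\delta$.} Let $g'=g\one_{V\setminus W}$. Then $\|g'\|^2\ge1/2$, and by \eqref{eq:spec},
\[
\hE(g')^{1/2}\le\sqrt\delta+\|g\|_W\le2\delta^{1/4}.
\]
By (C1) in $\widehat G$, there is a nonempty $T\subseteq V\setminus W$ with $D(T)\le4\delta^{1/4}\mu(T)<\mu(T)/36$. Add $T$ to the family.

In both cases we have $m+1$ disjoint sets to which the $(1/36)$-repair applies. By \eqref{eq:stable}, each repaired set $X$ has $D(X)\le\epsilon\mu(X)<\mu(X)/72$. So the $(1/72)$-repair applies next, and it completes the induction. We end with disjoint nonempty sets $A_1,\dots,A_k$ satisfying $D(A_c)\le\epsilon\mu(A_c)$.

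\subsection*{Step 5: Returning to $G$}
Let $u_c=\mathbf Q\one_{A_c}$. These functions are nonnegative and $\sum_cu_c\le1$. The identity $\frac{x}{(1+x)^2}+\frac{x^2}{(1+x)^2}=\frac x{1+x}$, applied to the eigenvalues of $\mathbf L$, gives
\[
\E(u_c)+\|u_c-\one_{A_c}\|^2=D(A_c)\le\epsilon\mu(A_c).
\]
Let $S_c=\{u_c>\tau_c\}$ be the set given by \eqref{eq:sweep} in $G$. The $S_c$ are disjoint because $\tau_c>1/2$. Also $\mu(S_c\triangle A_c)\le9\epsilon\mu(A_c)$, so $\mu(A_c)\le2\mu(S_c)$. Hence $\phi(S_c)\le(36\sqrt\Delta+18)\epsilon$. Since $\Delta\ge1/2$, this proves (iii).

Put $f_c=(3u_c-2)_+$. It takes values in $[0,1]$ and vanishes outside $S_c$. The map $x\mapsto(3x-2)_+$ is $3$-Lipschitz and fixes $0$ and $1$. So $\E(f_c)\le9\epsilon\mu(A_c)$, and
\[
\|f_c-\one_{S_c}\|\le\|f_c-\one_{A_c}\|+\|\one_{A_c}-\one_{S_c}\|\le6\sqrt{\epsilon\mu(A_c)} .
\]
With $\zeta=90\epsilon$, it follows that
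\begin{equation}\label{eq:collar}
\E(f_c)+\|f_c-\one_{S_c}\|^2\le\zeta\mu(S_c).
\end{equation}

\subsection*{Step 6: A weak Poincar\'e inequality on each set}
Let $\mathbf P$ be the orthogonal projection onto the span of the $\one_{S_c}$. For $x=\sum_cx_c\one_{S_c}$, put $x'=\sum_cx_cf_c$. By \eqref{eq:spec}, \eqref{eq:disjoint}, \eqref{eq:collar} and Cauchy--Schwarz,
\[
\|x-\mathbf\Pi x\|\le\|x-x'\|+\sqrt{\E(x')}\le\sqrt{3\zeta}\,\|x\|.
\]
Orthogonal projections of equal rank satisfy $\|\mathbf P-\mathbf\Pi\|=\|(\mathbf I-\mathbf\Pi)\mathbf P\|$ in operator norm \cite{GVL}. Thus $\|\mathbf P-\mathbf\Pi\|\le\sqrt{3\zeta}$. As $\mathbf\Pi\one_V=\one_V$, we get
\begin{equation}\label{eq:leftover}
\mu\big(V\setminus(S_1\cup\dots\cup S_k)\big)=\|\one_V-\mathbf P\one_V\|^2\le3\zeta\mu(V).
\end{equation}

Fix $S=S_c$ and $f=f_c$. If $g$ vanishes outside $S$, then by \eqref{eq:spec},
\[
\sqrt{\Var_S(g)}=\|g-\mathbf Pg\|\le\sqrt{\E(g)}+\sqrt{3\zeta}\,\|g\| .
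\]
Minkowski's inequality extends this to vector-valued $g$. Given a map $Z$ from $S$ to a unit ball, take $g=fZ$. Then $\|Z-g\|_S\le\|\one_S-f\|$ and $\|g\|^2\le\mu(S)$. By \eqref{eq:product}, \eqref{eq:collar} and $\sqrt2+\sqrt3<4$,
\begin{equation}\label{eq:weak}
\sqrt{\Var_S(Z)}\le\sqrt{\E_S(Z)}+4\sqrt{\zeta\mu(S)} .
\end{equation}

\subsection*{Step 7: Greedy removal}
Run Algorithm \ref{alg} on $G[S]$ with $\nu=1-\eta$, and let $U_c$ be the output. Then (i) holds. Put $r=256\zeta\mu(S)/\eta^2$. For $C$ large enough, the hypothesis on $\delta$ gives $r\le e^{-2\pi/\sqrt\eta}\mu(S)$. By \eqref{eq:weak} and Lemma \ref{lem:weak}, the final total charge is less than $r$. Together with \eqref{eq:leftover}, this proves (iv).

Finally, let $a_i=\sqrt{s_i}$ for $i\in S$, using the final charges. Then $\|a\|_S^2\le r$, and $\E_S(a)\le r$ by Lemma \ref{lem:fold}. The function $g=f\cdot(1-a)$ vanishes outside $U_c$. By \eqref{eq:product} and \eqref{eq:collar}, $\sqrt{\E(g)}\le2\sqrt r$. Moreover,
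\[
\|\one_S-g\|\le\|\one_S-f\|+\|a\|_S\le2\sqrt r\le\tfrac12\sqrt{\mu(S)} .
\]
So $\|g\|^2\ge\mu(S)/4$ and $\xi(U_c)\le16r/\mu(S)$, which is (ii).

\section{Proof of Theorem \ref{thm:small}}
\label{app:small}
For each $m\in\{1,\dots,n\}$, solve the semidefinite program
\[
\text{minimize }\E(v)\quad\text{subject to}\quad|v_i|=1,\quad v_i\cdot v_j\ge0,\quad\sum_jv_i\cdot v_j\le m\quad\text{for all }i,j .
\]
It is feasible, since orthonormal vectors satisfy the constraints. For each node $i$, let $B=\{j:v_i\cdot v_j>1/2\}$. Follow the greedy CFVC order on $G[B]$ down to one node, and list every set visited. The list has at most $n^3$ members.

Let $S$ be as in the theorem, and take $m=|S|$. Replace all $v_j$ with $j\in S$ by one unit vector orthogonal to the others. This preserves feasibility, saves $\E_S(v)$ and costs at most $2\partial(S)$. By optimality, $\E_S(v)\le2\delta\lambda m$. Hence by \eqref{eq:poincare},
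\[
\frac1m\sum_{i,j\in S}(1-v_i\cdot v_j)=\Var_S(v)\le2\delta m .
\]
Fix $i\in S$ with $\sum_{j\in S}(1-v_i\cdot v_j)\le2\delta m$. The last constraint of the program then gives $\sum_{j\notin S}v_i\cdot v_j\le2\delta m$. Let $B$ be the set defined by this $i$, and let $f_j=(2v_i\cdot v_j-1)_+$. Then $f$ takes values in $[0,1]$, vanishes outside $B$, and satisfies
\[
|B\setminus S|\le4\delta m,\qquad|S\setminus B|\le\|1-f\|_S^2\le4\delta m,\qquad\E_S(f)\le4\E_S(v)\le8\delta\lambda m .
\]

Let $Z$ map $B$ to a unit ball. Put $g=fZ$, and let $\bar g$ be the mean of $g$ on $S$, so that $|\bar g|\le1$. By \eqref{eq:poincare} and \eqref{eq:product},
\begin{align*}
\sqrt{\Var_B(Z)}&\le\|Z-\bar g\|_{B\setminus S}+\|Z-g\|_{B\cap S}+\|g-\bar g\|_S\\
&\le4\sqrt{\delta m}+2\sqrt{\delta m}+\sqrt{\E_B(Z)/\lambda}+\sqrt{8\delta m}\\
&\le\sqrt{\E_B(Z)/\lambda}+9\sqrt{\delta m}.
\end{align*}
For $C$ large enough, $|B|\ge m/2$ and Lemma \ref{lem:weak} applies to $G[B]$ with $b=81\delta m$. So the list contains a set $U\subseteq B$ with $\lambda_2(U)\ge(1-\eta)\lambda$ and $|B\setminus U|\le1296\,\delta m/\eta^2$. Since $|B\triangle S|\le8\delta m$, the theorem follows.

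\begin{thebibliography}{99}
\bibitem{Fiedler} M. Fiedler, ``Algebraic connectivity of graphs,'' \emph{Czechoslovak Math. J.}, vol. 23, 1973.
\bibitem{ChenHero} P.-Y. Chen and A. O. Hero III, ``Deep community detection,'' arXiv:1407.6071, 2014.
\bibitem{GN} M. Girvan and M. E. J. Newman, ``Community structure in social and biological networks,'' \emph{Proc. Natl. Acad. Sci.}, vol. 99, 2002.
\bibitem{WM} T. Watanabe and N. Masuda, ``Enhancing the spectral gap of networks by node removal,'' \emph{Phys. Rev. E}, vol. 82, 2010.
\bibitem{MFM} N. Masuda, T. Fujie, and K. Murota, ``Application of semidefinite programming to maximize the spectral gap produced by node removal,'' arXiv:1301.1503, 2013.
\bibitem{Bagchi} A. Bagchi, A. Bhargava, A. Chaudhary, D. Eppstein, and C. Scheideler, ``The effect of faults on network expansion,'' arXiv:cs/0404029, 2004.
\bibitem{SW} T. Saranurak and D. Wang, ``Expander decomposition and pruning: Faster, stronger, and simpler,'' in \emph{SODA}, 2019.
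\bibitem{LS} B. Louf and F. Skerman, ``Finding large expanders in graphs: From topological minors to induced subgraphs,'' arXiv:2012.15722.
\bibitem{MPS} S. Meierhans, M. Probst Gutenberg, and T. Saranurak, ``Expander pruning with polylogarithmic worst-case recourse and update time,'' arXiv:2504.00544, 2025.
\bibitem{Luxburg} U. von Luxburg, ``A tutorial on spectral clustering,'' \emph{Stat. Comput.}, vol. 17, 2007.
\bibitem{Li} Y. Li, ``A sharp higher-order Cheeger inequality,'' arXiv:2609.35369, 2026. The paper reports that L. C. Lau obtained the same bound independently.
\bibitem{KLLOT} T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan, and L. Trevisan, ``Improved Cheeger's inequality: Analysis of spectral partitioning algorithms through higher order spectral gap,'' in \emph{STOC}, 2013.
\bibitem{LOT} J. R. Lee, S. Oveis Gharan, and L. Trevisan, ``Multiway spectral partitioning and higher-order Cheeger inequalities,'' \emph{J. ACM}, vol. 61, 2014.
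\bibitem{MMSV} K. Makarychev, Y. Makarychev, L. Shan, and A. Vijayaraghavan, ``Higher-order Cheeger inequality for partitioning with buffers,'' in \emph{SODA}, 2024.
\bibitem{OGT} S. Oveis Gharan and L. Trevisan, ``Partitioning into expanders,'' in \emph{SODA}, 2014.
\bibitem{SZZ} H. Sun, Y. Zhang, and Y. Zhou, ``Faster cluster decomposition with stronger bi-criteria guarantee,'' arXiv:2611.06008, 2026.
\bibitem{BYE} R. Bar-Yehuda and S. Even, ``A linear-time approximation algorithm for the weighted vertex cover problem,'' \emph{J. Algorithms}, vol. 2, 1981.
\bibitem{DKK} I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart, ``Robust estimators in high dimensions without the computational intractability,'' in \emph{FOCS}, 2016.
\bibitem{Kun} G. Kun, ``On sofic approximations of Property (T) groups,'' arXiv:1606.04471, 2016.
\bibitem{AL} R. Andersen and K. Lang, ``An algorithm for improving graph partitions,'' in \emph{SODA}, 2008.
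\bibitem{Chung} F. R. K. Chung, \emph{Spectral Graph Theory}. Amer. Math. Soc., 1997.
\bibitem{RW} M. R\"ockner and F.-Y. Wang, ``Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups,'' \emph{J. Funct. Anal.}, vol. 185, 2001.
\bibitem{AKKSTV} S. Arora, S. Khot, A. Kolla, D. Steurer, M. Tulsiani, and N. Vishnoi, ``Unique games on expanding constraint graphs are easy,'' in \emph{STOC}, 2008.
\bibitem{MMV} K. Makarychev, Y. Makarychev, and A. Vijayaraghavan, ``Approximation algorithms for semi-random partitioning problems,'' in \emph{STOC}, 2012.
\bibitem{GVL} G. H. Golub and C. F. Van Loan, \emph{Matrix Computations}, 4th ed. Johns Hopkins Univ. Press, 2013.
\end{thebibliography}

\end{document}
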